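# Stochastic Multi-Level Compositional Optimization without Per-Level Memory: A Threshold at 5/2 Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as SMVR find an $\epsilon$-stationary point of a $K$-level stochastic composition with the optimal $O(\epsilon^{-3})$ samples, and they do so by keeping an estimator for every level. We ask whether this storage is needed, and show that the answer changes at $5/2$ derivatives. If the layers have width $d$ and $\nu$-Hölder second derivatives, we give a method that uses $O(d\log^2(K/\epsilon))$ bits in total and $\tilde O(\epsilon^{-3}+\epsilon^{-(4+\nu)/(1+\nu)})$ samples, where $\tilde O$ hides polynomial factors in $K$ and $\log(1/\epsilon)$. For $\nu\ge1/2$, the optimal rate therefore needs no per-level memory. For $\nu<1/2$, we prove that the larger exponent is unavoidable in deep compositions unless an algorithm stores $\Omega(\log(1/\epsilon))$ bits per hidden coordinate. Under the standard assumptions ($\nu=0$), we determine the whole trade-off: with $b$ bits per hidden coordinate, the sample complexity is $\tilde\Theta(\epsilon^{-3}+4^{-b}\epsilon^{-4})$.

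## 1 Introduction

This paper concerns the problem
$$\min_{w\in\mathbb R^d}F(w)=f_K\circ\cdots\circ f_1(w),\tag{1}$$
in which each smooth, possibly non-convex layer is seen only through unbiased samples of its value and Jacobian. The SMVR method of Jiang et al. (2022) finds an $\epsilon$-stationary point with the optimal $O(\epsilon^{-3})$ samples, up to a logarithm, and needs no large batches. However, it carries a value estimator and a Jacobian estimator for every level from one iteration to the next.

With exact layers, nothing has to be stored per level, because an intermediate value can be discarded and recomputed. An SMVR estimator summarizes about $\epsilon^{-2}$ past samples, and recomputing it in each of $\epsilon^{-2}$ iterations would cost $\epsilon^{-4}$. This raises the following question.

> *Does the optimal sample complexity require remembering something about every level, and if so, how much?*

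We measure memory by $b$, the number of stored bits divided by the number $(K-1)d$ of hidden coordinates. We measure regularity by the Hölder exponent $\nu\in[0,1]$ of the layers' second derivatives, with $\nu=0$ denoting the setting of SMVR. The results are as follows.

1. A method with no per-level memory needs $\tilde O(\epsilon^{-3}+\epsilon^{-(4+\nu)/(1+\nu)})$ samples. This is the optimal rate once $\nu\ge1/2$. The extra regularity is required only of the mean layers, not of their samples.
2. For $\nu=0$, a method that stores $b$ bits per hidden coordinate needs $\tilde O(\epsilon^{-3}+4^{-b}\epsilon^{-4})$ samples. It keeps the *low-order* bits of each estimator and recovers the leading bits from fresh samples.
3. Every algorithm needs $\Omega(\epsilon^{-3}+K^{-1}4^{-b}\epsilon^{-(4+\nu)/(1+\nu)})$ samples. Both methods are thus optimal for deep compositions, and the threshold $\nu=1/2$ is sharp.

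**Table 1.** Storage and sample complexity, omitting polynomial factors in $K$ and $\log(1/\epsilon)$. Theorems 1 and 2 also use a workspace of $O(d\log^2(K/\epsilon))$ bits, shared by all levels.

| Result | Regularity | Stored per level | Samples |
|---|---|---|---|
| Nested-SPIDER (Zhang & Xiao, 2021) | $\nu=0$ | $d^2+d$ reals | $\epsilon^{-3}$ |
| SMVR (Jiang et al., 2022) | $\nu=0$ | $d^2+d$ reals | $\epsilon^{-3}$ |
| **Theorem 1** | $\nu\ge1/2$ | nothing | $\epsilon^{-3}$ |
| **Theorem 1** | $\nu<1/2$ | nothing | $\epsilon^{-(4+\nu)/(1+\nu)}$ |
| **Theorem 2** | $\nu=0$ | $bd$ bits | $\epsilon^{-3}+4^{-b}\epsilon^{-4}$ |
| **Theorem 3** (lower bound) | any $\nu$ | $bd$ bits on average | $\epsilon^{-3}+4^{-b}\epsilon^{-(4+\nu)/(1+\nu)}$ |

## 2 Related Work

### 2.1 Compositional Optimization

Yang et al. (2019) gave the first gradient methods for (1), with an exponent that grows with $K$. Zhang & Xiao (2021) reached $\epsilon^{-3}$ with polynomial dependence on $K$, and Jiang et al. (2022) removed the large batches. This rate matches the one-level lower bound of Arjevani et al. (2023). Gao (2024) tracks Jacobian-vector products in place of Jacobians, and Jiang et al. (2026) obtain $\epsilon^{-4}$ without mean-squared smoothness. All of these methods track the value of every inner level.

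In conditional stochastic optimization, inner values cannot be tracked. There, bias is reduced by multilevel Monte Carlo (Hu et al., 2021) or by extrapolation under higher-order smoothness (He & Kasiviswanathan, 2023). The latter anticipates our use of extra derivatives. We know of no earlier memory lower bound or smoothness threshold for (1).

### 2.2 Optimization with Limited Memory

Trading storage for recomputation is classical in differentiation (Griewank, 1992). Memory–query lower bounds are known for convex optimization with exact oracles (Marsden et al., 2022; Menart et al., 2026). Those results concern the dependence on the dimension, whereas the obstruction here is statistical.

We borrow several tools. The nested reference points come from Zhou et al. (2018), and a binary-tree version appears in Asi et al. (2021). Normalized steps are used as in Zhang & Xiao (2021). Decoding with side information is due to Wyner & Ziv (1976), and was used to save communication by Lu & De Sa (2020) and Davies et al. (2021). The hard instance builds on the chain and soft projection of Carmon et al. (2020) and the smoothed indicator of Arjevani et al. (2023).

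## 3 The Proposed Methods

We first fix the model and explain the difficulty, and then present the two methods. Proofs are in the appendix.

### 3.1 Notations and Assumptions

Let $K\ge2$ and $\epsilon\le1/2$. The layers are $f_i:\mathbb R^d\to\mathbb R^d$ for $i<K$, and $f_K:\mathbb R^d\to\mathbb R$. Vectors carry the Euclidean norm and derivatives the operator norm. We write $\nabla f_i$ for the transposed Jacobian, so that
$$\nabla F(w)=\nabla f_1(y^0)\cdots\nabla f_K(y^{K-1}),\qquad y^0=w,\quad y^i=f_i(y^{i-1}).$$
We call $(y^i)$ the trajectory of $w$. The projection onto the ball of radius 3 is $\Pi_3$, and $c,C$ denote positive universal constants. The notation $\tilde O$ hides polynomial factors in $K$ and $\log(1/\epsilon)$, but no dependence on $d$.

**Assumption 1.** Each $f_i$ and each $\nabla f_i$ is 1-Lipschitz.

**Assumption 2.** The samples $f_i(x;\xi)$ and $\nabla f_i(x;\xi)$ are unbiased, and each has mean squared error at most 1.

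**Assumption 3.** Both $\mathbb E\|f_i(x;\xi)-f_i(y;\xi)\|^2$ and $\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(y;\xi)\|^2$ are at most $4\|x-y\|^2$.

**Assumption 4.** $F(0)-\inf F\le1$, and $\|f_i(0)\|\le1$ for all $i$.

These are the assumptions of SMVR with normalized constants, together with a bound on $f_i(0)$ that makes finite precision possible. They imply that $F$ is 1-Lipschitz and $K$-smooth. Let $\mathcal F_0$ be the class of instances satisfying them. For $\nu\in(0,1]$, let $\mathcal F_\nu$ be the subclass in which
$$\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le\|x-y\|^\nu\quad\text{for all }i,x,y.$$

**Definition 1.** An *oracle call* names a level and two points. As in SMVR, it returns the sampled values and Jacobians at both points for one fresh $\xi$. An *$M$-bit algorithm* retains at most $M$ bits between calls. Its calls, state updates and output may use arbitrary measurable computations, the call index, and a read-only random seed. Let $N_\nu(\epsilon,M)$ be the least number of calls with which such an algorithm achieves $\mathbb E\|\nabla F(w)\|\le\epsilon$ on every instance of $\mathcal F_\nu$.

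### 3.2 The Challenge

Variance reduction estimates differences $\nabla F(w)-\nabla F(\bar w)$. When $\|w-\bar w\|=r$, the *difference* of the two trajectories can be found to accuracy $\epsilon$ with about $r^2/\epsilon^2$ samples. Their *location* is more expensive: finding it to accuracy $\tau$ takes $\tau^{-2}$ samples, however small $r$ is. Per-level estimators avoid this cost by remembering the location.

We observe that a location error $\tau$ shared by both trajectories changes the gradient difference only by about
$$\omega(r,\tau)=\min\{r\tau^\nu,\ r^\nu\tau\}.\tag{2}$$
So $\tau=\epsilon r^{-\nu}$ is accurate enough. On a dyadic schedule, differences of length $r$ are needed $1/r$ times per unit of path length, at a total cost of $\epsilon^{-2}r^{2\nu-1}$. Short steps are thus no more expensive than long ones exactly when $\nu\ge1/2$.

### 3.3 Variance Reduction without Per-Level Memory

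Let $m$ be the least positive integer with $40(m+1)K^22^{-m}\le\epsilon$, and set
$$\eta=2^{-m},\qquad \rho=\frac{\eta}{8K},\qquad T=\Big\lceil\frac{16}{\eta\epsilon}\Big\rceil .$$
We write $\mathrm{Mean}_\alpha[X]$ for a streaming estimate of $\mathbb EX$ that has error at most $\alpha$ with high probability (Lemma 1).

**Backward pass.** Define
$$\mathsf M_r(A,\bar A)=\begin{pmatrix}\bar A&0\\ (A-\bar A)/(Kr)&A\end{pmatrix}.$$
These matrices satisfy $\mathsf M_r(A,\bar A)\,\mathsf M_r(B,\bar B)=\mathsf M_r(AB,\bar A\bar B)$.

The routine $\mathrm{Diff}(r)$ starts from $x_K=(1,0)$. For $i=K,\dots,1$, it requests a pair of points $(a^{i-1},\bar a^{i-1})$ and computes
$$x_{i-1}=\Pi_3\,\mathrm{Mean}_\alpha\Big[\mathsf M_r\big(\nabla f_i(a^{i-1};\xi),\nabla f_i(\bar a^{i-1};\xi)\big)x_i\Big],\qquad\alpha=\frac{5K\rho}{r}.\tag{3}$$
It returns $Kr$ times the second block of $x_0$. The routine $\mathrm{Grad}$ is the one-point version. It uses $x_K=1$, the matrices $\nabla f_i(a^{i-1};\xi)$ and $\alpha=K\rho$, and it returns $x_0$.

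**Outer loop.** Fix powers of two $2^m=q_0>q_1>\dots>q_S=1$, and let $[t]_j=q_j\lfloor t/q_j\rfloor$. The *rank* of $t$ is the least $j$ with $q_j\mid t$. A time of rank $j\ge1$ has the *parent* $p=[t]_{j-1}$.

> **Algorithm 1.** Set $w_0=0$. For $t=0,\dots,T$:
> 1. If $t$ has rank 0, set $v_t=\mathrm{Grad}$. Otherwise, set $v_t=v_p+\mathrm{Diff}(r)$.
> 2. If $\|v_t\|\le3\epsilon/8$, return $w_t$.
> 3. Let $w_{t+1}$ be $w_t-\frac\eta2\,v_t/\|v_t\|$, rounded to accuracy $\eta\epsilon/32$.

It remains to choose $q_j$ and $r$, and to answer the requests. The first method takes $q_j=2^{m-j}$, and $r=\eta q_j$ at rank $j$. With $\delta=\rho^{1/(1+\nu)}$, put
$$\tau=\rho r^{-\nu}\ \text{ if }r\ge\delta,\qquad\tau=\delta^2/r\ \text{ if }r<\delta .$$
Each request of Diff is answered by a new forward pass from $(a^0,\bar a^0)=(w_t,w_p)$:
$$\bar a^i=\mathrm{Mean}_{\tau/K}\big[f_i(\bar a^{i-1};\xi)\big],\qquad a^i=\bar a^i+\mathrm{Mean}_\rho\big[f_i(a^{i-1};\xi)-f_i(\bar a^{i-1};\xi)\big].\tag{4}$$
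Only the current pair is kept. Each request of Grad is answered by a new pass $a^i=\mathrm{Mean}_\rho[f_i(a^{i-1};\xi)]$ from $a^0=w_t$.

**Theorem 1.** For every $\nu\in[0,1]$, this method uses at most $W=Cd\log^2(K/\epsilon)$ bits and shows that
$$N_\nu(\epsilon,W)=\tilde O\big(\epsilon^{-3}+\epsilon^{-(4+\nu)/(1+\nu)}\big).$$

**Remark.** Unlike SMVR, the method draws many samples per update. It reads them one at a time and never stores a batch.

### 3.4 Faster Convergence with Stored Bits

At $\nu=0$, Theorem 1 gives only $\epsilon^{-4}$. The second method improves on this by keeping estimators $u_t^i$ in coded form. It runs Algorithm 1 with
$$q_j=\max\{1,2^{m+1-2^j}\},\qquad S=\lceil\log_2(m+1)\rceil,\qquad r=2\eta q_{j-1}\ \text{ at rank }j.$$
Let $\rho_j=2^{-j}\rho$. Choose nested sets $\Lambda_0\subset\dots\subset\Lambda_S$, where $\Lambda_j$ is a maximal $\rho_j$-separated subset of $\mathbb R^d$. Let $Q_j$ round to a nearest point of $\Lambda_j$, which moves a point by at most $\rho_j$. Set $u_t^0=w_t$, and for $1\le i<K$ set
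$$u_t^i=\begin{cases}Q_0\big(\mathrm{Mean}_{\rho_0}[f_i(u_t^{i-1};\xi)]\big)&\text{at rank }0,\\[2pt] Q_j\big(u_p^i+\mathrm{Mean}_{\rho_j}[f_i(u_t^{i-1};\xi)-f_i(u_p^{i-1};\xi)]\big)&\text{at rank }j\ge1.\end{cases}\tag{5}$$
Requests are answered with $u_t^{i-1}$ and $u_p^{i-1}$.

The points themselves are not kept. We color $\Lambda_j$ so that nearby points have different colors, and store only the colors. A crude fresh estimate then identifies each point exactly. The short schedule ensures that only $O(\log\log(K/\epsilon))$ reference points need codes. Appendix B gives the decoding procedure.

**Theorem 2.** For every $b\ge0$,
$$N_0\big(\epsilon,\ b(K-1)d+W\big)=\tilde O\big(\epsilon^{-3}+4^{-b}\epsilon^{-4}\big).$$

**Remark.** The theorem bounds bits and samples. We do not claim that these codes can be decoded efficiently.

## 4 Lower Bound

The next result applies to all algorithms and counts all of their memory.

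**Theorem 3.** Let $K\ge2$, $\nu\in[0,1]$, $b\ge0$, $\epsilon\le c$ and $d\ge(K/\epsilon)^C$. Then
$$N_\nu\big(\epsilon,\ b(K-1)d\big)\ge c\Big(\epsilon^{-3}+\frac{4^{-b}}{K}\,\epsilon^{-(4+\nu)/(1+\nu)}\Big).$$

In the hard instance, each inner level emits a noisy copy of a secret key. The next level reveals a new descent direction only when it is shown that key accurately. The keys are needed cyclically, so each must be either remembered or learned again.

**Corollary 1.** Suppose also that $K\ge C\log^2(1/\epsilon)$. Then
$$N_\nu(\epsilon,M)=\tilde\Theta\big(\epsilon^{-\max\{3,\,(4+\nu)/(1+\nu)\}}\big)\quad\text{for }W\le M\le(K-1)d,$$
$$N_0\big(\epsilon,b(K-1)d\big)=\tilde\Theta\big(\epsilon^{-3}+4^{-b}\epsilon^{-4}\big)\quad\text{for }b\ge1.$$

*Proof.* The condition on $K$ gives $W\le(K-1)d$. Combine Theorem 3 with Theorem 1, and with Theorem 2 applied to $b-1$. ∎

**Remark.** When $K$ is polylogarithmic in $1/\epsilon$, these bounds are tight up to logarithms. The optimal rate then requires
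$$b\ge\Big(\frac{1-2\nu}{2+2\nu}-o(1)\Big)\log_2\frac1\epsilon .$$
For $\nu=0$, each additional bit per coordinate saves a factor of four in samples, until $b\approx\frac12\log_2(1/\epsilon)$.

## 5 Conclusion

Under the assumptions of SMVR, storage proportional to the depth is necessary for the optimal rate, and we have determined its exchange rate against samples. It becomes unnecessary exactly when the layers have $5/2$ derivatives. We have not determined the trade-off when $0<\nu<1/2$ and $b$ is proportional to $\log(1/\epsilon)$, nor optimized the polynomial factors in $K$.

## Appendix A. Proof of Theorem 1

The first three lemmas serve both methods. Lemma 1 is a finite-precision form of the median trick of Nemirovski & Yudin (1983).

**Lemma 1.** Let $X$ have dimension at most $2d$, with $\|\mathbb EX\|\le B$ and $\mathbb E\|X-\mathbb EX\|^2\le\sigma^2$. For $\alpha\le1$ and $\zeta\le1/2$, one can estimate $\mathbb EX$ within $\alpha$, with probability $1-\zeta$, using
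$$O\big((1+\sigma^2/\alpha^2)\log(1/\zeta)\big)\text{ samples and }O\big(d\log((2+B+\sigma)/\alpha)\log(1/\zeta)\big)\text{ bits}.$$

*Proof.* Take $n=1+\lceil288\sigma^2/\alpha^2\rceil$ samples. Accumulate $\sum_l X_l/n$, rounding after each term to an $\alpha/(6n)$-net of the ball of radius $B+1$. By a volume bound, a net point takes $O(d\log((2+B+\sigma)/\alpha))$ bits.

By Kolmogorov's inequality, with probability at least $7/8$ all centered partial sums $\sum_{l\le k}(X_l-\mathbb EX)/n$ have norm at most $\alpha/6$. In that case the accumulator stays in the ball and ends within $\alpha/3$ of $\mathbb EX$.

Repeat this $O(\log(1/\zeta))$ times. With probability $1-\zeta$, a majority of the results are within $\alpha/3$ of $\mathbb EX$. Return a result that is within $2\alpha/3$ of a majority of the results. One exists, and its error is at most $\alpha$ because two majorities intersect. ∎

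Requested accuracies above 1 are replaced by 1. Both methods call Mean at most $\mathrm{poly}(K/\epsilon)$ times. With $\zeta=(\epsilon/K)^C$, all calls succeed with probability at least $1-\epsilon/2$, and we argue on this event. The algorithm returns 0 if a step is undefined or a budget is exceeded. Since $\|\nabla F\|\le1$, it suffices to obtain $\|\nabla F\|\le\epsilon/2$ on the success event.

**Lemma 2.** Let $\|A_i\|\le1+1/K$ and $\|x_K\|=1$. Suppose the random matrices $\hat A_i$ satisfy $\|\mathbb E\hat A_i-A_i\|\le\alpha$ and $\mathbb E\|\hat A_i\|^2\le C$. Then the recursion $x_{i-1}=\Pi_3\mathrm{Mean}_\alpha[\hat A_ix_i]$ uses $\tilde O(1+\alpha^{-2})$ samples, and
$$\|x_0-A_1\cdots A_Kx_K\|\le7K\alpha .$$

*Proof.* The exact partial products have norm at most $e<3$, so projection does not increase the error $E_i=\|x_i-A_{i+1}\cdots A_Kx_K\|$. Hence $E_{i-1}\le(1+1/K)E_i+3\alpha+\alpha$, which gives $E_0\le4(e-1)K\alpha$. Each sampled vector has bounded variance, so Lemma 1 gives the cost. ∎

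**Lemma 3.** If $\|v_t-\nabla F(w_t)\|\le40(m+1)K^3\rho$ at every iteration, then Algorithm 1 returns a point with $\|\nabla F\|\le\epsilon/2$.

*Proof.* By the choice of $m$, the error is at most $\epsilon/8$, and $K\eta\le\epsilon/4$. A returned point therefore has the stated property. An iteration that does not return satisfies
$$F(w_{t+1})-F(w_t)\le-\frac\eta2\cdot\frac\epsilon4+\frac{K\eta^2}8+\frac{\eta\epsilon}{32}\le-\frac{\eta\epsilon}{16}.$$
By Assumption 4, this cannot happen $T+1$ times. ∎

**Lemma 4.** Let $g$ be $f_i$ or $\nabla f_i$. If $\|h\|\le r\le1$ and $\|e\|\le\tau\le1$, then
$$\|g(y+h+e)-g(y+e)-g(y+h)+g(y)\|\le2\omega(r,\tau).$$

*Proof.* For $\nu=0$, this follows because $g$ is 1-Lipschitz. For $\nu>0$, the expression inside the norm is
$$\int_0^1\big[Dg(y+e+sh)-Dg(y+sh)\big]h\,ds .$$
Its norm is at most $r\tau^\nu$ if $g=\nabla f_i$, and at most $r\tau\le r\tau^\nu$ if $g=f_i$. Exchanging $h$ and $e$ gives the bound $r^\nu\tau$. ∎

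We can now prove the theorem.

**Accuracy.** Each step has length at most $\eta$. At rank $j\ge1$ we have $t-p=q_j$, so $\|w_t-w_p\|\le r$ and $8K\rho\le r\le1$. Our choice of $\tau$ satisfies
$$\tau\le1,\qquad r\tau\le\omega(r,\tau)\le\rho .$$
Indeed, for $r\ge\delta$ we have $\tau\le\delta$ and $r^\nu\tau=\rho$. For $r<\delta$ we have $\delta^2\le\rho\le r$ and $r\tau^\nu=r^{1-\nu}\delta^{2\nu}\le\delta^{1+\nu}=\rho$.

Let $y^i$ and $\bar y^i$ be the trajectories of $w_t$ and $w_p$. In any pass (4), we have $\|y^i-\bar y^i\|\le r$ and $\|\bar a^i-\bar y^i\|\le\tau$. Put $z^i=(a^i-\bar a^i)-(y^i-\bar y^i)$, so that $z^0=0$. Apply Lemma 4 at $\bar y^i$, with $h=y^i-\bar y^i$ and $e=\bar a^i-\bar y^i$. Since $a^i=\bar y^i+h+e+z^i$, we get
$$\|g(a^i)-g(\bar a^i)-g(y^i)+g(\bar y^i)\|\le\|z^i\|+2\rho\qquad\text{for }g\in\{f_{i+1},\nabla f_{i+1}\}.\tag{6}$$
Taking $g=f_{i+1}$ gives $\|z^{i+1}\|\le\|z^i\|+3\rho$. Hence
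$$\|z^i\|\le3i\rho,\qquad\|a^i-\bar a^i\|\le2r,\qquad\|a^i-y^i\|\le\tau+3K\rho .$$

The matrix $A_i=\mathsf M_r(\nabla f_i(y^{i-1}),\nabla f_i(\bar y^{i-1}))$ has norm at most $1+1/K$. By Assumptions 1–3, the random matrix in (3) has a bounded second moment. Using (6) for the off-diagonal block, its mean differs from $A_i$ by at most
$$(\tau+3K\rho)+\frac{3K\rho}{Kr}\le\frac{(3K+4)\rho}{r}\le\alpha .$$
By Lemma 2, Diff estimates $\nabla F(w_t)-\nabla F(w_p)$ within $Kr\cdot7K\alpha=35K^3\rho$.

At rank 0 we have $\|a^i-y^i\|\le K\rho$, so Grad has error at most $7K^2\rho$. Each $v_t$ is the sum of one output of Grad and at most $m$ outputs of Diff, whose targets telescope. Lemma 3 therefore applies.

**Samples.** Rank 0 occurs $O(1/\epsilon)$ times and costs $\tilde O(\rho^{-2})$ each time. Rank $j\ge1$ occurs at most $T/q_j=O(1/(\epsilon r))$ times and costs $\tilde O(\tau^{-2}+r^2/\rho^2)$ each time.

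For $r<\delta$, we have $\tau^{-2}/r=r\delta^{-4}\le\delta^{-3}$. On $[\delta,1]$, the quantity $\tau^{-2}/r=\rho^{-2}r^{2\nu-1}$ is monotone in $r$, with endpoint values $\delta^{-3}$ and $\rho^{-2}$. The total is thus $\tilde O(\epsilon^{-1}(\rho^{-2}+\delta^{-3}))$. Since $\rho^{-1}=\tilde O(1/\epsilon)$, this is the claimed bound.

**Memory.** We keep the iterates and the outputs of Grad or Diff at the times $[t]_0,\dots,[t]_S$. We also keep $O(1)$ vectors for the current passes, some counters, and the workspace of one call to Mean. Each stored vector is a rounded iterate or is determined by at most two outputs of Mean.

We have $\|w_t\|=O(1/\epsilon)$ and $\|f_i(x)\|\le1+\|x\|$, so all norms and inverse accuracies are $\mathrm{poly}(K/\epsilon)$. There are therefore $O(\log(K/\epsilon))$ vectors of $O(d\log(K/\epsilon))$ bits each. ∎

## Appendix B. Proof of Theorem 2

**Lemma 5.** A $\gamma$-separated set $\Lambda\subset\mathbb R^d$ can be colored with at most $(1+4R/\gamma)^d$ colors so that each $u\in\Lambda$ is determined by its color and any point within distance $R$ of $u$.

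*Proof.* By a volume bound, a ball of radius $2R$ contains at most $(1+4R/\gamma)^d$ points of $\Lambda$. Color greedily so that distinct points within distance $2R$ get different colors. ∎

We call $R$ the radius of the code. Put $\beta=\lfloor b\rfloor-5S-3$, and note that $2^S\le2m+2$. If $\beta<3$, then $4^b=\tilde O(1)$, and Theorem 1 with $\nu=0$ proves the claim. Assume from now on that $\beta\ge3$.

**Residuals.** Let $e_t^i=u_t^i-f_i(u_t^{i-1})$. By (5), $\|e_t^i\|\le2\rho_0$ at rank 0, and $\|e_t^i-e_p^i\|\le2\rho_j$ at rank $j$. For each $l\ge1$, either $[t]_l=[t]_{l-1}$, or $[t]_l$ has rank $l$ and parent $[t]_{l-1}$. Summing over $l$ gives
$$\|e_t^i\|\le4\rho,\qquad\|e_t^i-e_{[t]_j}^i\|\le2\rho_j.\tag{7}$$
In particular, $u_t^i$ is within $4K\rho=\eta/2$ of the trajectory of $w_t$. If $t$ has rank $j\ge1$ and $s\in\{t-1,t\}$, then $[s]_{j-1}=p$, and
$$\|u_s^i-u_p^i\|\le\eta q_{j-1}+\eta\le r.\tag{8}$$

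**Storage.** After time $t$, each level $i<K$ has $S+1$ slots.

- Slot $l<S$ holds the color of $u^i_{[t]_l}\in\Lambda_l$ in a code of radius $3\rho_l$. There are at most $13^d$ colors, so this takes $4d$ bits.
- Slot $S$ holds the color of $u_t^i\in\Lambda_S$ in a code of radius $R=2^\beta\rho$. This takes $(\beta+S+3)d$ bits.

The total is at most $bd$ bits per level.

**Decoding.** Let $t$ have rank $j$, and suppose the slots of level $i$ describe time $s\in\{t-1,t\}$. Given $u_s^{i-1}$, compute $\mathrm{Mean}_{R/2}[f_i(u_s^{i-1};\xi)]$. By (7), this point is within $R/2+4\rho\le R$ of $u_s^i$, so slot $S$ yields $u_s^i$ exactly.

If $j\ge1$ and $u_p^{i-1}$ is also given, compute
$$u_s^i-\mathrm{Mean}_{\rho_{j-1}}\big[f_i(u_s^{i-1};\xi)-f_i(u_p^{i-1};\xi)\big].$$
This point is within $\|e_s^i-e_p^i\|+\rho_{j-1}\le3\rho_{j-1}$ of $u_p^i$, so slot $j-1$ yields $u_p^i$ exactly.

**One iteration.** Sweep through the levels, starting from the stored iterates $w_{t-1},w_p,w_t$. At level $i$, decode $u_{t-1}^i$ and $u_p^i$, compute $u_t^i$ by (5), and overwrite slots $j,\dots,S$ with its colors. At rank 0, this sweep needs no decoding. The slots now describe time $t$.

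Then run Grad or Diff, answering each request by a new decoding sweep with $s=t$. A sweep holds $O(1)$ points of $\Lambda_S$, each of norm $\mathrm{poly}(K/\epsilon)$. The workspace is thus bounded as in Appendix A.

**Accuracy.** Let $g_t=\nabla f_1(u_t^0)\cdots\nabla f_K(u_t^{K-1})$. Then $\|g_t-\nabla F(w_t)\|\le4K^2\rho$. Apply Lemma 2 with $A_i=\mathbb E\hat A_i$, using (8). It shows that Grad estimates $g_t$ within $7K^2\rho$, and that Diff estimates $g_t-g_p$ within $35K^3\rho$. These targets telescope and $S\le m$, so Lemma 3 applies.

**Samples.** Decoding slot $S$ costs $\tilde O(1+R^{-2})=\tilde O(1+4^{-b}\epsilon^{-2})$ per iteration, and $T=\tilde O(\epsilon^{-2})$. The other work at rank 0 costs $\tilde O(\epsilon^{-3})$ in total.

At rank $j\ge1$, (8) and Assumption 3 bound the other work by $\tilde O(r^2/\rho_S^2)=\tilde O(q_{j-1}^2)$. This rank occurs at most $T/q_j$ times, and $q_{j-1}^2/q_j\le2^{m+1}=\tilde O(1/\epsilon)$. Summing over $j$ gives the theorem. ∎

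## Appendix C. Proof of Theorem 3

Auxiliary symbols are defined anew in this appendix.

### C.1 A Chain with Gates

Let $\Psi(x)=\exp(1-(2x-1)^{-2})$ for $x>1/2$, and $\Psi(x)=0$ otherwise. Let $\Phi(x)=\sqrt e\int_{-\infty}^xe^{-s^2/2}ds$. For $z\in\mathbb R^L$, with $z_0=1$, define the *links*
$$h_l(z)=\Psi(-z_{l-1})\Phi(-z_l)-\Psi(z_{l-1})\Phi(z_l),\qquad H=\sum_{l=1}^Lh_l .$$
We use the following facts from Carmon et al. (2020, Lemmas 1–3).

- $\Psi$ and $\Phi$ are smooth and bounded, and each of their derivatives is bounded.
- $H(0)-\inf H\le12L$ and $\|\nabla H\|\le23\sqrt L$.
- If $|z_L|<1$, then some $l$ has $|z_l|<1$ and $|\partial_lH(z)|>1$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac14,\frac14]$ and 0 outside $(-\frac12,\frac12)$. For $I\subset\{1,\dots,L\}$, put
$$\Theta_l(z)=\chi\big(\|(1-\chi(z_k))_{k\ge l}\|\big),\qquad H_I=\sum_{l\in I}h_l,\qquad G_I=\sum_{l\in I}\Theta_lh_l .$$
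For a scalar *gate* $a$, let
$$B_I(z,a)=H_I(z)-(1-a)G_I(z).$$
Suppose $|z_l|<1/4$ for all $l>p$. Then the links beyond $p+1$ vanish, $\Theta_{p+1}=1$, and the earlier terms depend only on $z_1,\dots,z_p$. On this open set,
$$B_I(z,a)=\phi(z_1,\dots,z_p,a)+\mathbf 1[p+1\in I]\;a\,h_{p+1}(z)\tag{9}$$
for some function $\phi$. A zero gate thus hides the next coordinate.

Let $U\in\mathbb R^{d'\times L}$ have uniformly random orthonormal columns $U_l$. Set $R=368\sqrt L$ and
$$\psi(x)=\frac{x}{\sqrt{1+\|x\|^2/R^2}},\qquad z(x)=U^\top\psi(x),\qquad V(x)=\frac R4\Big(\sqrt{R^2+\|x\|^2}-R\Big).$$
The function $\hat H=H\circ z+V$ satisfies $\hat H(0)-\inf\hat H\le12L$.

**Lemma 6.**

(a) The functions $G_I\circ z$ and $k\mapsto\chi(\|k\|)$, and their first three derivatives, are bounded by $C$.

(b) The second and third derivatives of $H_I\circ z$ and $V$ are bounded by $C$. Their gradients are bounded by $C\sqrt{|I|}$ and $C\sqrt L$, respectively.

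(c) If $|z_L(x)|<1$, then $\|\nabla\hat H(x)\|>1/2$.

*Proof.* The function $\chi(\|\cdot\|)$ varies only at norms in $[\frac14,\frac12]$, so its derivatives have dimension-free bounds. So do those of the coordinatewise map $1-\chi$, and hence those of $\Theta_l$.

The function $\Theta_lh_l$ and its derivatives vanish unless $|z_{l-1}|>\frac12$ and $\max_{k\ge l}|z_k|<\frac12$. At each $z$ this holds for at most one $l$, which bounds $G_I$ and its derivatives.

Each coordinate occurs in at most two links. Hence $\|\nabla H_I\|\le C\sqrt{|I|}\le CR$, and the next two derivatives of $H_I$ are bounded by $C$. Finally, $\|D^k\psi\|\le CR^{1-k}$ for $k\le3$, and $\nabla V=\psi/4$. The chain rule gives (a) and (b).

For (c), write
$$\nabla\hat H=\sqrt{1-\|\psi\|^2/R^2}\,\big(I-\psi\psi^\top/R^2\big)U\nabla H+\psi/4,$$
where $\|\nabla H\|\le R/16$. If $\|\psi\|\ge R/2$, the norm is at least $R/8-R/16>1$. Otherwise, take $l$ with $|z_l|<1<|\partial_lH|$. Then
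$$|\langle U_l,\nabla\hat H\rangle|\ge\frac{\sqrt3}2-\frac1{32}-\frac14>\frac12.\qquad∎$$

In both instances below, an answer depends on $U$ only through the value and gradient of one function $B_I(z(x),a)$. Here $x$ is a fixed rescaling of part of the query, and the gate does not involve $U$. We will declare certain calls *open*. In every other call, the gate vanishes near both query points.

Define a counter $p$, initially 0, which increases by one at each open call whose set $I$ contains $p+1$.

**Lemma 7.** Consider an algorithm that makes $N$ calls, and let $d'\ge L+160R^2L(2N+1)$. With probability at least $9/10$, either the counter reaches $L$ or the rescaled output satisfies $|z_L|<1/4$.

*Proof.* Condition on all randomness except $U$. Consider a modified run in which each answer is computed with $U_l$ replaced by zero for every $l$ above the updated counter.

Fix $l$ and one of the $2N+1$ query or output points. The event that the counter is below $l$ when this point is chosen is determined by $U_1,\dots,U_{l-1}$. On this event, so is the point. Given these columns, $U_l$ is uniform on the unit sphere of their orthogonal complement. Since $\|\psi\|\le R$, Chebyshev's inequality shows that the event occurs together with $|z_l|\ge1/4$ with probability at most $16R^2/(d'-L)$.

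By a union bound, with probability $9/10$ every point has $|z_l|<1/4$ for all $l$ above the current counter. In that case, (9) shows by induction that the modified and true runs coincide. ∎

### C.2 The First Term

This is the argument of Arjevani et al. (2023), repeated here because our layers must be Lipschitz. Let the inner levels be noiseless identities, and take $d'=d$. Set
$$f_K(x;\xi)=12\epsilon\big[B_{\{1,\dots,L\}}(z(x),\xi/\pi_0)+V(x)\big],\qquad\xi\sim\mathrm{Bernoulli}(\pi_0),$$
with $L=\lfloor1/(144\epsilon)\rfloor$ and $\pi_0=C_0\epsilon^2$.

Then $F=12\epsilon\hat H$, and the noise is $12\epsilon(\xi/\pi_0-1)\,G_{\{1,\dots,L\}}\circ z$. By Lemma 6, the instance lies in every $\mathcal F_\nu$ when $C_0$ is large and $\epsilon$ is small.

A call to level $K$ is open if $\xi=1$. In $\lfloor L/(10\pi_0)\rfloor$ calls, the counter reaches $L$ with probability at most $1/10$, by Markov's inequality. Lemmas 6 and 7 then give $\|\nabla F\|>6\epsilon$ at the output with probability at least $4/5$. Hence $N_\nu\ge c\epsilon^{-3}$ for any amount of memory.

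### C.3 The Instance with Keys

For small universal constants $\kappa$ and $c_1$, put
$$\delta=\Big(\frac{12\epsilon}\kappa\Big)^{1/(1+\nu)},\qquad A=\kappa\delta^{2+\nu}=12\epsilon\delta,\qquad J=\Big\lfloor\frac{c_1}{K^2\epsilon\delta}\Big\rfloor,\qquad n=\Big\lfloor\frac{(K-1)4^{-b}}{24\,\delta^2}\Big\rfloor .$$
For small $\epsilon$ we have $\epsilon\le\delta\le1$. The second term of the theorem has the order of $4^{-b}/(K\epsilon\delta^3)$. If $J=0$ or $4^{-b}\delta^{-2}<400$, this is $O(\epsilon^{-3})$, and Section C.2 suffices. Otherwise it has the order of $N=Jn$, and we show that $N$ calls are not enough.

Let $L=(K-1)J$. For $1\le i<K$, let $I_i=\{l\le L:\ l\equiv i\pmod{K-1}\}$. Take the least $d'$ allowed by Lemma 7, and write points as $(x,k,s)\in\mathbb R^{d'}\times\mathbb R^D\times\mathbb R$, where $D=d-d'-1$.

Draw independent keys $\theta_1,\dots,\theta_{K-1}\sim\mathcal N(0,I/(16D))$. With $\lambda=1-1/K$, define
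$$P_i(x,k)=A\,B_{I_i}\big(z(x/\delta),\ \chi(\|k-\theta_i\|/\delta)\big)$$
and
$$\begin{aligned}f_1(x,k,s)&=(\lambda x,\ \theta_1,\ 0),\\ f_{i+1}(x,k,s)&=\big(\lambda x,\ \theta_{i+1},\ \lambda s+\lambda^iP_i(\lambda^{-i}x,k)\big)\qquad(1\le i\le K-2),\\ f_K(x,k,s)&=\lambda s+\lambda^{K-1}\big[P_{K-1}(\lambda^{1-K}x,k)+A\,V(\lambda^{1-K}x/\delta)\big].\end{aligned}$$
At each inner level, the oracle adds $\xi\sim\mathcal N(0,I/D)$ to the middle block of the value. Everything else is exact. A call is open, and we say that it *opens lock $i$*, if it is made to level $i+1$ and one of its points has $\|k-\theta_i\|<\delta$.

Along a true trajectory every gate equals 1, so
$$F(x,k,s)=\lambda^{K-1}A\,\hat H(x/\delta).$$
Since $\lambda^{K-1}\ge1/e$, Lemma 6(c) gives
$$|z_L(x/\delta)|<1\quad\Longrightarrow\quad\|\nabla F\|>6\epsilon/e>2\epsilon.\tag{10}$$

We check that the instance lies in $\mathcal F_\nu$ whenever all $\|\theta_i\|\le1/2$.

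- **Smoothness.** By Lemma 6, the second and third derivatives of each layer are bounded by $C\kappa\delta^\nu$ and $C\kappa\delta^{\nu-1}$. At distance $h$, the second derivatives therefore differ by at most $C\kappa\delta^\nu\min\{2,h/\delta\}\le2C\kappa h^\nu$. Choose $\kappa\le1/(2C)$.
- **Lipschitz continuity.** The linear part of an inner layer has norm $\lambda$. The remaining part has gradient at most $C\epsilon\sqrt J\le1/K$ for small $c_1$. For the last layer, $\|\nabla f_K\|^2\le\lambda^2+C\epsilon^2L\le\lambda^2+1/K\le1$.
- **Remaining assumptions.** The noise is additive with variance 1. The initial gap is at most $12AL\le144c_1\le1$. Only the first link is nonzero at the origin, so $\|f_i(0)\|\le1/2+CA\le1$.

By Chebyshev's inequality, all $\|\theta_i\|\le1/2$ with probability at least $1-K/D\ge9/10$.

### C.4 The Cost of Opening Every Lock

**Lemma 8.** For an algorithm with $b(K-1)d$ bits, the probability that all $K-1$ locks are opened within a given window of $n$ consecutive calls is at most $2^{-D/2}$.

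*Proof.* Condition on $U$ and the seed. Fix a memory string, and start the window from this string regardless of the keys. We bound the probability for this run, and then take a union bound over all strings. This covers the true starting state, however it depends on the keys, because the noise in the window is fresh.

For each $i<K$, draw in advance the noisy copies $Y_{i,1},Y_{i,2},\dots$ of $\theta_i$ that successive calls to level $i$ will return. A run that opens every lock has a *pattern*, consisting of:

- the numbers $n_i$ of calls to the levels $i<K$, which satisfy $\sum_in_i\le n$;
- the distinct times $t_i$ at which the locks are first opened.

There are at most $(n+1)^{2(K-1)}$ patterns. Fix one, and condition on $Y=(Y_{i,l})_{i<K,\,l\le n_i}$.

Given $Y$, the keys are independent Gaussians with covariances $I/((n_i+16)D)$. The unit ball of $\mathbb R^D$ has volume at most $(2\pi e/D)^{D/2}$. Multiplying volume by maximal density, we see that $\theta_i$ lies in any specified ball of radius $\delta$ with conditional probability at most
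$$\big(e\delta^2(n_i+16)\big)^{D/2}.$$

Now simulate the window using only the copies in $Y$, halting if they run out, and with gate $i$ replaced by zero before time $t_i$. If the run has the fixed pattern, it coincides with this simulation.

In the simulation, the two points of call $t_i$ are functions of $Y$ and of the keys $\theta_l$ with $t_l<t_i$. Expose the keys in the order of the times $t_i$. The probability of the pattern is then at most
$$\prod_{i<K}2\big(e\delta^2(n_i+16)\big)^{D/2}\le\Big[2\Big(e\delta^2\Big(\frac n{K-1}+16\Big)\Big)^{D/2}\Big]^{K-1}\le\big[2\cdot2^{-(b+1)D}\big]^{K-1}.$$
The first inequality is AM–GM. The second uses $4^{-b}\delta^{-2}\ge400$ and $e(\frac1{24}+\frac{16}{400})<\frac14$.

Summing over patterns and over the at most $2^{b(K-1)d}$ strings gives the bound
$$\big[2(n+1)^2\,2^{\,b(d'+1)-D}\big]^{K-1}.$$
Here $b\le\log_2(1/\delta)$, and both $n$ and $d'$ are $\mathrm{poly}(K/\epsilon)$. For $d\ge(K/\epsilon)^C$, the bound is at most $2^{-D/2}$. ∎

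We now finish the proof. If the counter reaches $L=(K-1)J$ within $N=Jn$ calls, then there are $J$ disjoint intervals of calls, each of which opens every lock. One of them has length at most $n$. By Lemma 8, this has probability at most $N2^{-D/2}\le1/10$.

Combine this with Lemma 7, (10), and the bound on the norms of the keys. With probability at least $7/10$, the instance lies in $\mathcal F_\nu$ and the output has $\|\nabla F\|>2\epsilon$. Some fixed instance of $\mathcal F_\nu$ therefore has $\mathbb E\|\nabla F\|>\epsilon$ after $N$ calls. Together with Section C.2, this proves Theorem 3. ∎
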